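# The Price of a Hinge in Proximal Inference: A Rule-Based Collider-Mediator Can Square the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hinge is an observed variable that is both a collider and a mediator between the two sides of a proximal model. Drazkowski (2026) corrects for hinges when the outcome equation and the bridges are linear, and leaves the nonparametric case open. We determine how far such a correction can go when the hinge is assigned from the two proxies by a known, possibly deterministic, rule with $m$ levels. Our model has a confounder with $k\ge2$ states, two scalar continuous proxies, a binary treatment, and a bounded outcome with an arbitrary mechanism. The proxy and treatment mechanisms satisfy a uniform rank condition, which includes smoothness of order $k-1$.

In this model the counterfactual mean is identified under every rule, without positivity of the hinge or a nuisance-span condition. For $m\ge3$ and $\varepsilon\to0$, estimating it to accuracy $\varepsilon$ takes $(m/\varepsilon)^{4k-2+o(1)}$ observations under the worst rule. Among rules for which conditioning is valid, the worst case is $(m/\varepsilon)^{2k-1+o(1)}$. We prove upper and lower bounds for both exponents. One fixed binary rule already has minimax error $n^{-1/(4k-2)+o(1)}$. If the rule is unknown, no estimator is uniformly consistent. If the rule may depend on the confounder, identification can fail.

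**Keywords:** Proximal causal inference, Hinges, Unobserved confounding, Minimax lower bounds, Sample complexity

## 1. Introduction

Proximal methods recover a causal effect from two imperfect measurements of a hidden confounder (Kuroki and Pearl, 2014; Miao et al., 2018; Cui et al., 2024). They need the treatment-side proxy $Z$ to be separated from the outcome-side proxy $W$. Drazkowski (2026) points out that one observed variable, a *hinge*, can defeat this requirement both when it is conditioned on and when it is left out. The proposed remedy, Nuisance Proximal Variables (NPV), projects the contribution of $W$ and the hinge out of a linear moment system. Under span and rank conditions, the effect is then estimated by the generalized method of moments. Appendix F.1 of that paper asks for a version with nonlinear bridges. How well can any such version perform?

We answer this for a finite-state confounder and a hinge assigned by a known rule from $(Z,W)$. Identification extends to arbitrary outcome mechanisms, but the parametric rate does not. Part of the loss would occur with any variable that splits the population into strata. We therefore compare hinges with rules of the same size for which conditioning is valid. In our model the worst-case sample complexity with a hinge is the square of this benchmark, up to subpolynomial factors.

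**Examples** Consider the triage example of Drazkowski (2026). Frailty $U$ affects prior utilization $Z$ and admission physiology $W$. A written protocol converts $(Z,W)$ into a category $H$, which influences both treatment $X$ and outcome $Y$.

(a) *Separate grading.* The protocol grades $Z$ and $W$ separately and reports both grades. Each category is a rectangle in the $(z,w)$ plane, and conditioning on $H$ is valid.

(b) *Comparison.* The protocol reports whether $W\le Z$. Conditioning now couples the proxies, and each patient has probability zero of receiving the other category.

(c) *Agreement.* The protocol flags patients whose two scores fall in the same narrow band. Rules of this kind turn out to be the hardest.

**Contributions.** All results concern the model of Section 2. Earlier work is discussed in Appendix A.

1. **Identification under every rule.** The counterfactual mean is identified without linearity, a span condition, or positivity of the hinge. The direct extension of NPV, which projects out all functions of $(W,H)$, leaves no moments even in example (b). (Section 2)

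2. **Upper bounds.** For every known rule we construct an estimator with error $O(m(\log n/n)^{1/(4k-2)})$. When conditioning is valid, the error is $O(mn^{-1/(2k-1)})$. (Section 3)

3. **Matching lower bounds.** Neither exponent can be improved, even if the joint law of the confounder and the proxies is known. We also show that the rule cannot in general be left unknown or allowed to depend on the confounder. (Section 4)

## 2. Rule-Based Hinges

This section introduces the model and establishes identification. All proofs are in Appendix B.

**Setup** Let $U\in\{1,\dots,k\}$ be unobserved, with $k\ge2$ known, and put $r:=k-1$. We observe $Z,W\in[0,1]$, $H\in\{1,\dots,m\}$, $X\in\{0,1\}$ and $Y\in[0,1]$. They follow a structural model with independent noises and edges

$$U\to Z,W,X,Y,\qquad Z\to H\leftarrow W,\qquad Z,H\to X,\qquad X,W,H\to Y.$$

The *rule* is $\pi(h\mid z,w):=\mathbb P(H=h\mid Z=z,W=w)$. It may be any measurable kernel, including a deterministic one. The other mechanisms are

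$$a_u(z):=\mathbb P(U=u)\,p(z\mid u),\qquad b_u(w):=p(w\mid u),$$

$$e_u(z,h):=\mathbb P(X=1\mid z,h,u),\qquad \mu_u(w,h):=\mathbb E[Y\mid X=1,w,h,u].$$

Collect them into curves in $\mathbb R^k$:

$$a=(a_u)_u,\quad b=(b_u)_u,\quad \alpha_h(z):=(a_u(z)e_u(z,h))_u,\quad \nu_h(w):=(b_u(w)\mu_u(w,h))_u.$$

The density of $(Z,W)$ is $p(z,w)=\langle a(z),b(w)\rangle$. Since $H$ is independent of $U$ given $(Z,W)$,

$$p(z,w)\,\mathbb E[X\mid z,w,h]=\langle\alpha_h(z),b(w)\rangle, \tag{1}$$

$$p(z,w)\,\mathbb E[XY\mid z,w,h]=\langle\alpha_h(z),\nu_h(w)\rangle. \tag{2}$$

The target is the counterfactual mean

$$\psi:=\mathbb E[Y\mid do(X=1)]=\sum_h\iint\pi(h\mid z,w)\,\langle a(z),\nu_h(w)\rangle\,dz\,dw. \tag{3}$$

**Intuition** A category reveals (1) and (2) only on the part of the square where it occurs. This part need not contain any rectangle. However, the law of $(Z,W)$ is unaffected by the hinge, and it determines $a$ and $b$ up to a change of basis. We can then solve (1) for $\alpha_h(z)$ by holding $z$ fixed, and solve (2) for $\nu_h(w)$ by holding $w$ fixed. The rule may confine the free proxy to a short interval, so the proxies must be informative on short intervals.

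### 2.1. Identification

Write $f[x_1,\dots,x_j]$ for a divided difference, so that $f[x_1]=f(x_1)$ and $f[x_1,x_2]=(f(x_2)-f(x_1))/(x_2-x_1)$.

**Definition 1 (Regular curve)** *A curve $f:[0,1]\to\mathbb R^k$ is $L$-regular if, for all distinct $x_1,\dots,x_k$, the matrix*

$$\big(f[x_1],\ f[x_1,x_2],\ \dots,\ f[x_1,\dots,x_k]\big)$$

*has all its singular values in $[1/L,L]$.*

**Assumption 2 (Uniform rank condition)** *The curves $a,b,\alpha_1,\dots,\alpha_m$ are $L$-regular. The coordinates of $a$ and $b$ are positive, and $p\ge1/L$.*

The lower bound on the singular values is a quantitative completeness condition. The upper bound is a smoothness condition of order $k-1$. Nothing beyond measurability is asked of $\mu$.

For example, take $f_u(x)=c_ug(x)e^{t_ux}$ with $c_u>0$, distinct $t_u$, and $g$ smooth and positive. These functions form an extended Chebyshev system (Karlin and Studden, 1966), so $f$ is regular for some $L$ by compactness. This covers truncated Gaussian location proxies, with a positive treatment probability that is a smooth function of $(z,h)$ times a function of $(u,h)$. Small $C^r$ perturbations remain regular.

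Let $\mathcal M(\pi)$ be the set of models with rule $\pi$ that satisfy Assumption 2, for fixed $k$ and $L$.

**Theorem 3 (Identification under every rule)** *Any two models in $\mathcal M(\pi)$ with the same law of $(Z,W,H,X,Y)$ have the same $\psi$.*

### 2.2. Remarks

**Why not project out the nuisance?** The outcome-bridge form of NPV retains the directions of $Z$ that are uncorrelated with $(W,H)$. Its direct nonparametric analogue retains the functions of $Z$ that are uncorrelated with every function of $(W,H)$. There may be none.

**Proposition 4 (The projection can remove every moment)** *Let $H$ record whether $W\le Z$, and let Assumption 2 hold. If $\phi(Z)$ is square integrable and $\operatorname{cov}(\phi(Z),g(W,H))=0$ for all bounded $g$, then $\phi$ is constant almost everywhere.*

**Average treatment effects.** If the curves $a-\alpha_h$ are also regular, our identification result and upper bounds apply to both arms. The lower-bound constructions satisfy this extra condition and have $Y=0$ under control. Hence all results carry over to the average treatment effect.

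## 3. Estimation

Given $n$ independent observations, define

$$\mathcal R_n(\pi):=\inf_{\hat\psi}\ \sup_{\mathcal M(\pi)}\ \mathbb E|\hat\psi-\psi|,$$

where the estimator may use $\pi$. Unless stated otherwise, positive constants $c,C$ depend only on $(k,L)$.

**Intuition** Separating $k$ latent states with a proxy confined to an interval of length $t$ amplifies errors by $t^{-r}$. Solving both (1) and (2) on an $s\times t$ rectangle amplifies them by $(st)^{-r}$. A rectangular category is therefore difficult only when its area is small, and a small category contributes little to $\psi$. A hinge weakens this link. A diagonal band of width $\ell$ has area of order $\ell$, yet its horizontal and vertical sections are as short as those of a square of area $\ell^2$.

### 3.1. Rules that permit conditioning

**Definition 5 (Separable rule)** *A rule is separable if, for each $h$, it has the form $\pi(h\mid z,w)=\lambda_h(z)\rho_h(w)$ almost everywhere.*

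Given $U=u$ and $H=h$, the density of $(Z,W)$ is proportional to $a_u(z)b_u(w)\pi(h\mid z,w)$. So separability is equivalent to $Z\perp\!\!\!\perp W\mid U,H$, and in that case $H$ can be treated as an ordinary covariate.

**Theorem 6 (Upper bound for separable rules)** *Let $\pi$ be separable and let $q_h:=\iint\pi(h\mid z,w)\,dz\,dw$. Then*

$$\mathcal R_n(\pi)\le C\sum_{h:\,q_h>0}\min\{q_h,\ q_h^{1/2-r}n^{-1/2}\}\le C\,m\,n^{-1/(2k-1)}.$$

*The estimator attaining this bound does not use $\pi$.*

In particular, every fixed separable rule allows the rate $n^{-1/2}$. This includes the hinge-free case $m=1$.

### 3.2. Arbitrary rules

**Theorem 7 (Upper bound for every known rule)** *For every rule with $m$ levels and every $n\ge2$,*

$$\mathcal R_n(\pi)\le C\,m\Big(\frac{\log n}{n}\Big)^{1/(4k-2)}.$$

The estimator first learns $a$ and $b$ from $(Z,W)$. It then estimates $\alpha_h$ from (1) at several resolutions, discarding at each resolution the regions with too little information. Finally, it weights the treated outcomes so as to balance the confounder separately at each $(w,h)$. No regularity of the categories or their boundaries is required.

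## 4. Lower Bounds

**Intuition** On a square of side $\ell$, we can multiply $\alpha_h$ by a matrix and $\nu_h$ by its inverse transpose. This leaves (2) unchanged. For a suitable matrix, (1) changes by only $O(\ell^{2r})$, while the integrand of (3) changes by a constant. The square receives about $n\ell^2$ observations, so the change cannot be detected there when $n\ell^{4r+2}$ is small. A separable rule spends a whole category on each such square. A hinge can put about $1/\ell$ of them in one category.

### 4.1. Isolated squares

**Definition 8 (Isolated square)** *Let $I=[z_0,z_0+\ell)$ and $J=[w_0,w_0+\ell)$ be subsets of $[0,1]$, and let $I^+:=[z_0-\ell,z_0+2\ell)\cap[0,1]$. The square $I\times J$ is isolated for a deterministic rule if the rule has a constant value on it and takes that value nowhere else in $(I^+\times[0,1])\cup([0,1]\times J)$.*

Throughout this section $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $k$.

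**Lemma 9 (Small isolated squares cost their area)** *For every $\gamma>0$ there are $c_\gamma>0$ and $n_\gamma$, depending only on $(k,\gamma)$, with the following property. If $n\ge n_\gamma$ and a deterministic rule $\pi$ has $S$ isolated squares of a common side $\ell\le n^{-1/(4k-2)-\gamma}$, then*

$$\mathcal R_n(\pi)\ge c_\gamma S\ell^2.$$

*This holds even if $a$ and $b$ are known.*

### 4.2. The price of a hinge

**Theorem 10 (Both exponents are optimal)** *Let $L\ge L_0$ and $\gamma>0$. There are $c_\gamma>0$ and $n_\gamma$ such that, for $n\ge n_\gamma$:*

1. *For every $m\ge2$, some deterministic rule with at most $m$ levels satisfies*
$$\mathcal R_n(\pi)\ge c_\gamma\min\{1,\ m\,n^{-1/(4k-2)-\gamma}\}.$$
2. *For every $m\ge3$, some deterministic separable rule with at most $m$ levels satisfies*
$$\mathcal R_n(\pi)\ge c_\gamma\min\{1,\ m\,n^{-1/(2k-1)-\gamma}\}.$$

*Moreover, one deterministic binary rule $\pi^\star$, which does not depend on $n$ or $k$, satisfies*

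$$\mathcal R_n(\pi^\star)=n^{-1/(4k-2)+o(1)}.$$

Let $n_{\rm all}(m,\varepsilon)$ be the least $n$ for which $\mathcal R_n(\pi)\le\varepsilon$ holds for all rules with at most $m$ levels. Define $n_{\rm sep}(m,\varepsilon)$ in the same way for separable rules.

**Corollary 11 (Squared sample complexity)** *Let $L\ge L_0$. As $\varepsilon\to0$, uniformly in $m\ge3$,*

$$n_{\rm sep}(m,\varepsilon)=(m/\varepsilon)^{2k-1+o(1)},\qquad n_{\rm all}(m,\varepsilon)=(m/\varepsilon)^{4k-2+o(1)}.$$

For a binary confounder the exponents are $3$ and $6$. In that case the single bit produced by $\pi^\star$ slows the rate from $n^{-1/2}$ to $n^{-1/6+o(1)}$.

### 4.3. Remarks

**Must the rule be known and unconfounded?** Neither requirement can simply be dropped.

**Proposition 12 (Unknown or confounded rules)** *Let $m=2$ and $L\ge L_0$.*

1. *For every $n$, every estimator has worst-case error at least $c$ over $\bigcup_\pi\mathcal M(\pi)$. This remains true if the union is restricted to rules with values in $[1/4,3/4]$.*
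2. *If an edge $U\to H$ is allowed, two models satisfying Assumption 2 can have the same kernel $\pi(h\mid z,w,u)$ and the same observed law, but different $\psi$.*

**Does the gap require minimal smoothness?** The exact exponent belongs to the class in Assumption 2, but a polynomial gap persists in smoother classes.

**Proposition 13 (Smoother mechanisms)** *Let $L\ge L_0$ and $d\ge0$. Restrict $\mathcal M(\pi)$ to models in which the Hölder norms of order $k-1+d$ of the $\alpha_h$, and the Lipschitz constants of the $\mu_u(\cdot,h)$, are at most a sufficiently large constant. For every large $n$, some deterministic binary rule still has minimax error at least*

$$c_d\,n^{-(1+d)/(4k-3+2d)}.$$

This is polynomially slower than the bound in Theorem 6 whenever $d<(2k-2)/(2k-3)$. That range always includes one full extra derivative.

## 5. Discussion

For rule-based hinges and a finite-state confounder, a uniform rank condition can replace linearity and the nuisance-span condition. The cost appears in estimation: in the worst case, a hinge doubles the exponent of the sample complexity. Every nonparametric extension of NPV that covers this model is subject to that bound. The analysis also locates the difficulty in categories that have substantial mass but short sections in both proxy directions. This can be checked from the protocol alone.

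Our model and that of Drazkowski (2026) are not nested, since the latter allows continuous multivariate confounders and confounded hinges. We determine exponents and leave subpolynomial factors open. The exact exponents for smoother mechanisms and for multivariate proxies also remain open.

## References

A. Agarwal, M. Dahleh, D. Shah, and D. Shen. Causal matrix completion. *Conference on Learning Theory*, 2023.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119, 2024.

H. Drazkowski. Beware of hinges in proximal variables regression: Adjusting for colliding-mediators with Nuisance PV. *Conference on Causal Learning and Reasoning*, 2026.

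P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46(6A), 2018.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78(6), 2010.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2), 2014.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

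J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

A. Saha, S. Bates, and D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

I. Shpitser, Z. Wood-Doughty, and E. Tchetgen Tchetgen. The proximal ID algorithm. *Journal of Machine Learning Research*, 24, 2023.

N. Thams, R. Søndergaard, S. Weichwald, and J. Peters. Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. *Journal of Machine Learning Research*, 25, 2024.

P. Wang, Q. Huang, J. Huang, and Y. Zhou. Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257, 2026.

## Appendix A. Related work

**Hinges and proximal identification.** The notion of a hinge and the question studied here come from Drazkowski (2026), who builds on the nuisance instrumental variables of Thams et al. (2024). That paper proves identification results and gives no minimax bounds. The closest nonparametric method is the proximal ID algorithm of Shpitser et al. (2023). It can fix an unconfounded variable before applying a proximal step, but fixing requires positivity. Theorem 3 covers deterministic rules, for which positivity fails. The matrix formula in the proof of Theorem 6 is that of Miao et al. (2018). The weights in Theorem 7 are a version, local in $(w,h)$, of the treatment bridge of Cui et al. (2024).

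**Estimation with proxies.** Saha et al. (2026) give finite-sample guarantees for a categorical confounder, using three conditionally independent proxies and parametric treatment and outcome models. Wang et al. (2026) study inference with weak proxies. In our model the proxies are uniformly informative in the population, and the weakness is created by the shape of the categories. Slow rates caused by thin support are familiar from Khan and Tamer (2010). The exponent $1/(4k-2)$ also arises in the different problem of estimating a $k$-atomic mixing distribution (Heinrich and Kahn, 2018). We know of no earlier minimax analysis of a hinge.

**Techniques.** Equations (1) and (2) form a low-rank completion problem with structured missingness. Agarwal et al. (2023) treat such problems using fully observed submatrices. Rectangles, and equality as a function that needs many of them, are basic to communication complexity (Kushilevitz and Nisan, 1997) and suggested our hard rules. Lemma 16 uses barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 9 uses moment-matching priors (Lepski et al., 1999; Cai and Low, 2011). Proposition 12(1) adapts the random-sign argument of Robins and Ritov (1997).

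## Appendix B. Proofs

**Notation and preliminaries.** Constants may change from line to line, and $|\cdot|$ is the Euclidean norm. The inverse of a singular matrix is read as zero. Put

$$\delta:=(\log n/n)^{1/(2r+1)},\qquad\text{so that}\qquad \frac{\log n}{n\delta}=\delta^{2r}.$$

In the upper bounds we assume that $n$ is large and use up to three independent samples of size $n$. Both conventions affect only constants.

### B.1. Proofs for Section 2

**Lemma 14 (Properties of regular curves)** *Let $f$ be $L$-regular and let $v\in\mathbb R^k$.*

1. *The curve $f$ is bounded by $L$ and is $L$-Lipschitz. On an interval of length $t$, it is within $Lt^r$ of a polynomial of degree less than $r$.*
2. *If $x_1,\dots,x_k$ are pairwise at least $t$ apart, then $\max_i|\langle f(x_i),v\rangle|\ge ct^r|v|$.*
3. *Let the intervals $I_1,\dots,I_k$ be pairwise at least $t$ apart, and let $\lambda\ge0$ be integrable with $\int_{I_i}\lambda\ge s$ for all $i$. The matrix with rows $\int_{I_i}\lambda f^\top$ has smallest singular value at least $cst^r$.*
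4. *If $0\le\lambda\le1$ and $\int\lambda=t$, then $\int\lambda\langle f,v\rangle^2\ge ct^{2r+1}|v|^2$.*

**Proof** Divided differences of order at most $r$ are bounded by $L$. Part 1 follows, using Newton's interpolation formula for the last claim.

For part 2, put $g=\langle f,v\rangle$. The vector $(g[x_1],\dots,g[x_1,\dots,x_k])$ has norm at least $|v|/L$. Each of its entries has absolute value at most $kt^{-r}\max_i|g(x_i)|$.

For part 3, the mean value theorem gives points $x_i$ in the closure of $I_i$ with $\int_{I_i}\lambda g=g(x_i)\int_{I_i}\lambda$. Apply part 2.

For part 4, part 2 shows that the set $\{|g|<c(t/(4r))^r|v|\}$ contains no $k$ points that are pairwise at least $t/(4r)$ apart. It is therefore covered by $r$ intervals of length $t/(2r)$. Its complement has $\lambda$-mass at least $t/2$. ■

**Lemma 15 (Observable coordinates)** *There is a matrix $A$ with $\|A\|,\|A^{-1}\|\le C$ such that $Ab$ and $A^{-\top}a$ are determined by the law of $(Z,W)$. Both curves can be estimated with uniform error at most $C\delta^r$, with probability at least $1-C/n$.*

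**Proof** Divide $[0,1]$ into $2k-1$ equal intervals, and let $I_1,\dots,I_k$ be the odd-numbered ones. Let $A$ and $B$ have rows $\int_{I_i}a^\top$ and $\int_{I_i}b^\top$. By Lemma 14, both matrices and their inverses are bounded.

The $i$th coordinate of $Ab(w)$ is $\int_{I_i}p(z,w)\,dz$. The $j$th coordinate of $Ba(z)$ is $\int_{I_j}p(z,w)\,dw$. The matrix $M=AB^\top$ has entries $\mathbb P(Z\in I_i,W\in I_j)$. Since $A^{-\top}a=M^{-\top}Ba$, the first claim follows.

The coordinates of $Ab$ and $Ba$ are bounded densities of observable subprobability measures. Estimate them by projecting the empirical measures onto piecewise polynomials of degree less than $r$, on $\lceil1/\delta\rceil$ equal intervals. By Lemma 14(1), the bias is at most $C\delta^r$.

Each local Legendre coefficient is an average of variables whose magnitude and variance are at most $C/\delta$. Bernstein's inequality and a union bound give uniform stochastic error $C\sqrt{\log n/(n\delta)}=C\delta^r$, with the stated probability. The empirical version of $M$ has error at most $C\sqrt{\log n/n}\le C\delta^r$ with the same probability. ■

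Replacing $(a,\alpha_h,b,\nu_h)$ by $(A^{-\top}a,A^{-\top}\alpha_h,Ab,A\nu_h)$ preserves $p$ and (1)–(3). It also preserves regularity, with a larger constant, and the bound $|\nu_h|\le C$. We use these coordinates in the proofs of Theorems 3 and 7 and of Lemma 16.

**Proof [Proof of Theorem 3]** In observable coordinates the two models share $a$ and $b$. Mark the second model with primes. By (1), for almost every $z$,

$$\int\pi(h\mid z,w)\,\langle\alpha_h(z)-\alpha_h'(z),b(w)\rangle^2\,dw=0.$$

Lemma 14(4) gives $\alpha_h(z)=\alpha_h'(z)$ whenever $\int\pi(h\mid z,w)\,dw>0$. By (2), for almost every $w$,

$$\int\pi(h\mid z,w)\,\langle\alpha_h(z),\nu_h(w)-\nu_h'(w)\rangle^2\,dz=0.$$

Hence $\nu_h(w)=\nu_h'(w)$ whenever $\int\pi(h\mid z,w)\,dz>0$. The two values of (3) agree. ■

**Proof [Proof of Proposition 4]** Center $\phi$ and set $\Phi(w):=\int_w^1\phi(z)a(z)\,dz$. Taking $g(W,H)=g_0(W)\mathbf 1\{W\le Z\}$ for arbitrary bounded $g_0$ gives $\langle\Phi(w),b(w)\rangle=0$ for almost every $w$, and hence for all $w$ by continuity.

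Both factors are absolutely continuous. Differentiating gives $\phi(w)p(w,w)=\langle\Phi(w),b'(w)\rangle$ almost everywhere. Thus $|\phi(w)|\le L^3\int_w^1|\phi|$, and Gronwall's inequality gives $\phi=0$. ■

### B.2. Proofs for Section 3

#### B.2.1. Separable rules

**Proof [Proof of Theorem 6]** Fix a level $h$ with $q:=q_h>0$. Rescale the factors of $\pi(h\mid z,w)=\lambda(z)\rho(w)$ so that $0\le\lambda,\rho\le1$. Put $s=\int\lambda$ and $t=\int\rho$. Then $q=st$, and $P_h:=\mathbb P(H=h)$ lies in $[cq,Cq]$. The contribution of this level to (3) is

$$\psi_h=\langle\bar a,\bar\nu\rangle\in[0,P_h],\qquad \bar a:=\int\lambda a,\quad \bar\nu:=\int\rho\,\nu_h.$$

*Step 1: choose intervals.* Use the empirical quantiles of the level-$h$ observations in the first sample to cut each axis into $2k-1$ intervals of nearly equal count. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-Ce^{-cnq}$, every interval has probability at least $1/(4k)$ given $H=h$. Work on this event.

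Given $H=h$, the densities of $Z$ and $W$ are at most $C\lambda/s$ and $C\rho/t$. Each $z$-interval therefore has $\lambda$-mass, and hence length, at least $cs$. Each $w$-interval has $\rho$-mass and length at least $ct$.

Call the odd-numbered intervals $I_i$ and $J_j$. Let $A$ and $B$ have rows $\int_{I_i}\lambda\alpha_h^\top$ and $\int_{J_j}\rho b^\top$. Lemma 14(3) gives

$$\|A^{-1}\|\le Cs^{-r-1},\qquad\|B^{-1}\|\le Ct^{-r-1}.$$

*Step 2: define the estimator.* Put

$$M_{ij}=\mathbb P(H=h,X=1,Z\in I_i,W\in J_j),$$

$$x_j=\mathbb P(H=h,W\in J_j),\qquad y_i=\mathbb E[XY\mathbf 1\{H=h,Z\in I_i\}].$$

Then $M=AB^\top$, $x=B\bar a$ and $y=A\bar\nu$, so $\psi_h=x^\top M^{-1}y$. Estimate $(M,x,y,P_h)$ by averages over the second sample. Let $\hat\psi_h$ be $\hat x^\top\hat M^{-1}\hat y$, truncated to $[0,\hat P_h]$. The Euclidean norm $\Delta$ of all the errors in these averages satisfies $\mathbb E\Delta\le C\sqrt{q/n}$.

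*Step 3: bound the error.* Let $v_1=M^{-\top}x=A^{-\top}\bar a$ and $v_2=M^{-1}y=B^{-\top}\bar\nu$. Then $|v_1|\le Cs^{-r}$ and $|v_2|\le Ct^{-r}$. The residuals $d_1=\hat x-\hat M^\top v_1$ and $d_2=\hat y-\hat Mv_2$ satisfy $|d_1|\le C\Delta s^{-r}$ and $|d_2|\le C\Delta t^{-r}$.

If $\Delta\le cq^{r+1}$ for a small enough $c$, then $\hat M$ is invertible with $\|\hat M^{-1}\|\le Cq^{-r-1}$, and

$$\hat x^\top\hat M^{-1}\hat y-\psi_h=v_1^\top(\hat M-M)v_2+v_1^\top d_2+d_1^\top v_2+d_1^\top\hat M^{-1}d_2.$$

Each term has absolute value at most $C\Delta q^{-r}$, and truncation adds at most $\Delta$. If $\Delta>cq^{r+1}$, truncation alone gives error at most $P_h+\Delta\le C\Delta q^{-r}$. So the expected error on the event of Step 1 is at most $Cq^{1/2-r}n^{-1/2}$.

Whatever the first sample, truncation also bounds the expected error by $2P_h\le Cq$. The failure of Step 1 thus contributes at most $Cqe^{-cnq}\le Cq^{1/2}n^{-1/2}$. Summing over $h$ proves the first inequality. The second follows by comparing each $q_h$ with $n^{-1/(2r+1)}$. ■

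#### B.2.2. Arbitrary rules

Theorem 7 claims the bound $Cm\sqrt\delta$, so we may assume $m\le\delta^{-1/2}$. Obtain $\hat a,\hat b$ from the first sample, condition on a first sample in the event of Lemma 15, and put $\hat p=\langle\hat a,\hat b\rangle$.

**Lemma 16 (Estimating $\alpha_h$ outside a small set)** *Let $\sqrt\delta\le\sigma\le1$. From the second sample one can construct a set $G_\sigma\subseteq[0,1]\times\{1,\dots,m\}$ and estimates $\hat\alpha_h^\sigma$ such that, with probability at least $1-C/n$,*

$$|\hat\alpha_h^\sigma(z)-\alpha_h(z)|\le C(\delta/\sigma)^r\quad\text{for all }(z,h)\in G_\sigma, \tag{4}$$

$$\mathbb P\big((Z,H)\notin G_\sigma\big)\le Cm\sigma. \tag{5}$$

*The probability in (5) refers to a new observation.*

**Proof** *Step 1: form groups.* Divide the $z$-axis into $N=\lceil\delta^{-r}\rceil$ equal bins. Call a pair of a bin and a level a *slot*. There are $mN\le n$ slots. Within each slot, repeatedly extract a *group* of $k$ unused observations whose $W$-values are pairwise at least $\sigma$ apart, until this is no longer possible.

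For a group $g$, let $z_g$ be the midpoint of its bin, and let $\hat F_g$ have rows $\hat b(W_i)^\top$ for $i\in g$. Define

$$V_g:=\hat F_g^{-1}\big(X_i\,\hat p(Z_i,W_i)\big)_{i\in g}.$$

Since $\delta/\sigma\le\sqrt\delta$ is small, Lemma 14(2) shows that $\hat F_g$ is invertible with $\|\hat F_g^{-1}\|\le C\sigma^{-r}$.

Condition on all $(Z_i,W_i,H_i)$. This fixes the groups and makes the $V_g$ independent. By (1) and Lipschitz continuity, for $i$ in a group $g$ of level $h$, the conditional mean of $X_i\hat p(Z_i,W_i)$ is $\langle\alpha_h(z_g),\hat b(W_i)\rangle+O(\delta^r)$. Therefore

$$|V_g|\le C\sigma^{-r},\qquad|\mathbb EV_g-\alpha_h(z_g)|\le C(\delta/\sigma)^r. \tag{6}$$

*Step 2: average nearby groups.* Divide the $z$-axis into $\lceil\sigma/\delta\rceil$ equal *cells*. Fix a cell and a level. To each group of that level with $z_g$ in the cell, attach the vector $(1,z_g,\dots,z_g^{r-1})$.

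Perform $Q=\lceil n\delta\rceil$ rounds. In each round, remove groups whose vectors form a basis of maximal volume for the span of the vectors still present. A round removes at most $r$ groups. By Cramer's rule, each remaining vector is a combination of the vectors just removed, with coefficients in $[-1,1]$.

Do this for every cell and level. Let $G_\sigma$ be the union of the slots that contain a group surviving all rounds. For such a slot, with midpoint $z_*$, each round supplies coefficients $c_g$ representing $(1,z_*,\dots,z_*^{r-1})$. On the slot, define

$$\hat\alpha_h^\sigma:=\frac1Q\sum_gc_gV_g,$$

where the sum runs over the at most $rQ$ groups removed for its cell and level.

*Step 3: accuracy.* The coefficients of each round reproduce polynomials of degree less than $r$ at $z_*$, and their absolute values sum to at most $r$. Cells have length at most $\delta/\sigma$. By Lemma 14(1) and (6), the conditional bias at $z_*$ is at most $C(\delta/\sigma)^r$.

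Hoeffding's inequality and a union bound over slots bound every stochastic error by

$$C\sigma^{-r}\sqrt{\log n/Q}\le C(\delta/\sigma)^r,$$

with probability at least $1-C/n$. Moving from $z_*$ to another point of the bin costs $C\delta^r$. This proves (4).

*Step 4: coverage.* Divide the $w$-axis into $\lceil1/\sigma\rceil$ equal intervals. Since $n\sigma/N\ge c\,\delta^{-r-1/2}\log n$, the Chernoff bound shows that, with probability at least $1-C/n$, every product of a bin and such an interval contains at most $Cn\sigma/N$ observations.

The ungrouped observations of a slot contain no $k$ whose $W$-values are pairwise at least $\sigma$ apart. Their $W$-values thus lie in $r$ intervals of length $2\sigma$. Summing over slots, at most $Cmn\sigma$ observations are ungrouped. The removed groups contain at most $m\lceil\sigma/\delta\rceil Qrk\le Cmn\sigma$ observations. All other observations lie in $G_\sigma$.

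By the Chernoff bound again, with probability at least $1-C/n$, every slot of probability $P$ contains at least $nP/2-12\log n$ observations. Summing over the slots outside $G_\sigma$ gives

$$\mathbb P((Z,H)\notin G_\sigma)\le Cm\sigma+CmN\frac{\log n}n\le Cm\sigma,$$

because $N\log n/n\le2\delta^{r+1}\le2\sigma$. ■

**Proof [Proof of Theorem 7]** Let $\Sigma$ be the set of numbers $2^{-i}$ in $[C_1\sqrt\delta,1]$, where $C_1\ge1$ is chosen in Step 2. With probability at least $1-C\log n/n$, the conclusion of Lemma 15 holds and (4)–(5) hold for every $\sigma\in\Sigma$. Condition on the first two samples and assume this event.

*Step 1: choose a resolution for each $(w,h)$.* Define

$$\Lambda(w,h):=\int\pi(h\mid z,w)\,dz,\qquad\Lambda_\sigma(w,h):=\int\pi(h\mid z,w)\,\mathbf 1_{G_\sigma}(z,h)\,dz.$$

Let $\mathbb Q$ be the probability measure on pairs $(w,h)$ with density $\Lambda$. By (5) and $p\ge1/L$,

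$$\mathbb Q(\Lambda_\sigma<\sigma)\le m\sigma+\sum_h\int(\Lambda-\Lambda_\sigma)\,dw\le Cm\sigma. \tag{7}$$

Assign to $(w,h)$ the largest $\sigma\in\Sigma$ with $\Lambda_\sigma\ge\sigma$, if there is one. The pairs assigned $\sigma$ have $\mathbb Q$-mass at most $Cm\sigma$. For $\sigma<1$ this follows from (7) at $2\sigma$, and for $\sigma=1$ it is trivial. By (7) at $\min\Sigma$, the unassigned pairs have mass at most $Cm\sqrt\delta$.

*Step 2: construct weights.* For unassigned pairs put $\omega=0$. For a pair assigned $\sigma$, write $\lambda(z)=\pi(h\mid z,w)\mathbf 1_{G_\sigma}(z,h)$, $t=\int\lambda\ge\sigma$ and $\hat\alpha=\hat\alpha_h^\sigma$. Define

$$\Gamma:=\int\lambda\,\hat\alpha\hat\alpha^\top dz,\qquad\hat\tau:=\int\pi(h\mid z,w)\,\hat a(z)\,dz,$$

$$\omega(z,w,h):=\mathbf 1_{G_\sigma}(z,h)\,\hat\alpha(z)^\top\Gamma^{-1}\hat\tau.$$

For a unit vector $v$, Lemma 14(4) and (4) give

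$$(v^\top\Gamma v)^{1/2}\ge t^{1/2}\big(ct^r-C(\delta/\sigma)^r\big).$$

Since $\delta/\sigma\le t/C_1^2$, a large enough $C_1$ makes the smallest eigenvalue of $\Gamma$ at least $ct^{2r+1}$. Also $|\hat\tau|\le C\Lambda$. Consequently

$$\int\pi\,\omega\,\hat\alpha\,dz=\hat\tau,\qquad\int\pi\,\omega^2\,dz\le C\Lambda^2t^{-2r-1},\qquad\int\pi\,|\omega|\,dz\le C\Lambda t^{-r}, \tag{8}$$

where the last bound uses the Cauchy–Schwarz inequality. Let $\hat\psi$ be the average of $XY\omega(Z,W,H)$ over the third sample, truncated to $[0,1]$.

*Step 3: bias.* By (2) and (3),

$$\mathbb E[XY\omega]-\psi=\sum_h\int\Big\langle\int\pi\,(\omega\alpha_h-a)\,dz,\ \nu_h(w)\Big\rangle dw.$$

For a pair assigned $\sigma$, the first identity in (8) shows that the inner integral equals

$$\int\pi\,\omega\,(\alpha_h-\hat\alpha)\,dz+\int\pi\,(\hat a-a)\,dz.$$

By (4), (8) and Lemma 15, its norm is at most $C\Lambda(\delta/\sigma^2)^r$. For an unassigned pair the norm is at most $C\Lambda$. Step 1 now gives

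$$|\mathbb E[XY\omega]-\psi|\le Cm\sqrt\delta+Cm\,\delta^r\sum_{\sigma\in\Sigma}\sigma^{1-2r}\le Cm\sqrt\delta.$$

The last step sums a geometric series, using $2r-1\ge1$ and $\sigma\ge\sqrt\delta$.

*Step 4: variance.* By (8), $\Lambda\le1$ and $t\ge\sqrt\delta$, we have $\mathbb E\omega^2\le C\delta^{-r-1/2}$. The variance of the average is thus at most $C\delta^{-r-1/2}/n\le C\delta$.

Truncation does not increase the error, and the exceptional event contributes at most $C\log n/n$. Hence $\mathbb E|\hat\psi-\psi|\le Cm\sqrt\delta$. This is the claim, since $4r+2=4k-2$. ■

### B.3. Proofs for Section 4

**The base model.** Let $U$ be uniform, and set

$$b_u(x)=\beta_u(x+u)^r,\qquad a=b/k,$$

where $\beta_u$ normalizes $b_u$ to a density. Take constant mechanisms $e_u$ and $\mu_u$, given by the diagonals of

$$D_e=\operatorname{diag}(\tfrac13,\tfrac12,\dots,\tfrac12),\qquad D_\mu=\operatorname{diag}(\tfrac23,\tfrac13,\dots,\tfrac13).$$

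Thus $\alpha_h=D_ea$ and $\nu_h=D_\mu b$. Let $Y$ be binary, with $Y=0$ under control.

The coordinates of $b$ form a basis of the polynomials of degree at most $r$. The divided-difference matrix of $(1,x,\dots,x^r)$ is unit triangular with bounded entries. So $a$, $b$, $D_ea$ and $a-D_ea$ are regular, with a constant depending only on $k$. The density $p$ is bounded away from zero.

Let $l_1,\dots,l_k$ be the Lagrange polynomials for the nodes $1,\dots,k$, and put $T_u(x):=l_u(-x)/\beta_u$. Interpolating the polynomial $y\mapsto(w+y)^r$ and evaluating at $y=-x$ gives

$$\langle T(x),b(w)\rangle=(w-x)^r. \tag{9}$$

No coordinate of $T$ vanishes on $[0,1]$. Moreover, for $x,w\in[0,1]$,

$$T_1(x)b_1(w)=(w+1)^r\prod_{v=2}^k\frac{x+v}{v-1}\ge1. \tag{10}$$

**Proof [Proof of Lemma 9]** *Step 1: perturb the base model.* Take one of the $S$ squares, $I\times J$, with corner $(z_0,w_0)$ and level $h$. Put

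$$\xi:=T(w_0),\qquad\eta:=kD_e^{-1}T(z_0),\qquad\kappa:=\langle\xi,\eta\rangle.$$

Each coordinate of $T$ has constant sign and is bounded away from zero, so $c\le\kappa\le C$. By (9), $\langle\eta,D_ea(z)\rangle=(z-z_0)^r$.

Fix a smooth function $\varphi$ supported in $(-1/2,3/2)$ with $\varphi(x)=x^r$ on $[0,1]$. For a parameter $\theta\in[0,\theta_0]$, add

$$\theta\,\ell^r\varphi\big((z-z_0)/\ell\big)\,\xi \tag{11}$$

to $\alpha_h(z)$. For $w\in J$, set

$$\nu_h(w)=\Big(\mathrm{Id}-\frac{\theta}{1+\kappa\theta}\,\eta\xi^\top\Big)D_\mu b(w). \tag{12}$$

Do this for every square, each with its own $\theta$. By isolation, distinct squares of the same level have disjoint $w$-sides, and their bumps (11) have disjoint supports. Also by isolation, the change made for one square affects neither the observed law nor the integrand of (3) outside that square.

The derivatives of (11) up to order $r$ are at most $C\theta_0$, and hence so are its divided differences up to that order. Choose $\theta_0\le1$ small, depending only on $k$. Then $\alpha_h$ and $a-\alpha_h$ stay regular, and the mechanisms $e_u=(\alpha_h)_u/a_u$ and $\mu_u=(\nu_h)_u/b_u$ stay in $[1/4,3/4]$. All these models lie in $\mathcal M(\pi)$ once $L\ge L_0$, and they share $a$ and $b$.

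*Step 2: the observed law.* On $I$ we have $\alpha_h=(\mathrm{Id}+\theta\xi\eta^\top)D_ea$. The matrix in (12) is the inverse transpose of $\mathrm{Id}+\theta\xi\eta^\top$. On the square, therefore,

$$\langle\alpha_h,\nu_h\rangle=\langle D_ea,D_\mu b\rangle,\qquad\langle\alpha_h,b\rangle=\langle D_ea,b\rangle+\theta(z-z_0)^r(w-w_0)^r.$$

In the base model, the three possible values of $(X,Y)$ have conditional probabilities bounded away from zero. So an observation $O$ in the square has likelihood ratio

$$1+\theta\,s(O),\qquad|s|\le C\ell^{2r}, \tag{13}$$

with respect to the base model. The function $s$ does not depend on $\theta$, and under the base model it has mean zero given $(Z,W,H)$.

*Step 3: the target.* On the square, (9) and (10) give

$$\langle a(z),\eta\rangle=2(z-z_0)^r+T_1(z_0)b_1(z)\ge1,$$

$$\langle\xi,D_\mu b(w)\rangle=\tfrac13\big((w-w_0)^r+T_1(w_0)b_1(w)\big)\ge\tfrac13.$$

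By (3) and (12), the square lowers $\psi$ by

$$\varrho\,\frac{\theta}{1+\kappa\theta},\qquad\ell^2/3\le\varrho\le C\ell^2, \tag{14}$$

where $\varrho$ is the integral of $\langle a,\eta\rangle\langle\xi,D_\mu b\rangle$ over the square.

*Step 4: two priors.* Fix an integer $j\ge1$. Let the first prior put mass $2^{1-j}\binom ji$ on $i\theta_0/j$ for even $i\in\{0,\dots,j\}$. Let the second do the same for odd $i$. Under either prior, draw the parameters of the squares independently.

For a smooth function $F$, the difference of the two expectations is a $j$th finite difference. It equals

$$(-1)^j\,2^{1-j}(\theta_0/j)^jF^{(j)}(\theta_*)$$

for some $\theta_*\in[0,\theta_0]$. So the priors share all moments of order less than $j$. For $F(\theta)=\theta/(1+\kappa\theta)$,

$$F^{(j)}(\theta)=\frac{(-1)^{j-1}j!\,\kappa^{j-1}}{(1+\kappa\theta)^{j+1}}.$$

This is bounded away from zero and has the same sign for every square. By (14), the two prior means of $\psi$ differ by at least $c_jS\ell^2$.

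*Step 5: the two mixtures are close.* The design $(Z_i,W_i,H_i)_{i\le n}$ has the same law in all these models. Given the design, each mixture is a product over the squares and the remaining observations.

Consider a square containing $n'$ observations. Expand $\prod_i(1+\theta s(O_i))$ over subsets of these observations. Under the base model, the products of $s(O_i)$ over distinct subsets are orthogonal. Subsets of size less than $j$ cancel between the two priors. By (13), the squared $L^2$ distance between the two mixed likelihood ratios is at most

$$\sum_{i\ge j}\binom{n'}i(C\ell^{4r})^i.$$

The square has probability at most $C\ell^2$, so $\mathbb E\binom{n'}i\le(Cn\ell^2)^i/i!$. Also $n\ell^{4r+2}\le1$, and $S\le\ell^{-2}$ because the squares are disjoint. By subadditivity over the squares and Jensen's inequality, the total variation distance between the mixtures satisfies

$$\mathrm{TV}\le C\ell^{-2}\,(n\ell^{4r+2})^{j/2}.$$

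The right side increases with $\ell$. It is therefore at most $Cn^{1/(2r+1)+2\gamma-(2r+1)j\gamma}$. Choose $j=j(k,\gamma)$ so that this exponent is negative.

*Step 6: conclusion.* By (14), all values of $\psi$ in this family lie in an interval of length $CS\ell^2$. Truncating an estimator to that interval does not increase its error. Its means under the two mixtures then differ by at most $CS\ell^2\,\mathrm{TV}$. Hence

$$2\mathcal R_n(\pi)\ge(c_j-C\,\mathrm{TV})\,S\ell^2,$$

which proves the lemma for large $n$. ■

**Proof [Proof of Theorem 10]** Let $K$ be the least even integer with $K\ge n^{1/(4k-2)+\gamma}$. Put $\ell=1/K$ and $I_i=[i\ell,(i+1)\ell)$ for $0\le i<K$.

*Part 1.* On $I_i\times I_{i'}$, set $H=1+((i'-i)\bmod K)$ if $i$ is even and this number is less than $m$. Set $H=m$ everywhere else. Each level $h\le\min\{m-1,K\}$ consists of $K/2$ isolated squares. Thus $S\ell^2=\frac12\min\{(m-1)\ell,1\}$, and Lemma 9 applies.

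*Part 2.* Give each of the first $S=\min\{m-2,K^2\}$ grid squares, in lexicographic order, its own level. Up to a null set, the rest of the unit square is a union of at most two rectangles, which receive the last two levels. This rule is separable, and $S\ell^2=\min\{(m-2)\ell^2,1\}$. Apply Lemma 9, using $\gamma/2$ in place of $\gamma$ throughout.

*The fixed rule.* For each $i\ge1$, cut $[1/(i+1),1/i)$ into $3\cdot2^i$ equal half-open pieces. Their length is $\ell_i=1/(3\cdot2^i\,i(i+1))$. Mark the middle piece of each consecutive triple. Let $\pi^\star$ set $H=1$ if $Z$ and $W$ lie in the same marked piece, and $H=2$ otherwise.

This rule has $2^i$ isolated squares of side $\ell_i$. Take the first $i$ with $\ell_i\le n^{-1/(4k-2)-\gamma}$. Then $i\le C_\gamma\log n$, and $\ell_i\ge\frac16n^{-1/(4k-2)-\gamma}$ because consecutive lengths have ratio at most $6$. Lemma 9 gives

$$\mathcal R_n(\pi^\star)\ge c_\gamma\,\frac{\ell_i}{3i(i+1)}\ge c_\gamma'\,\frac{n^{-1/(4k-2)-\gamma}}{\log^2n}.$$

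Since $\gamma$ is arbitrary, Theorem 7 completes the proof. ■

**Proof [Proof of Corollary 11]** Theorems 6 and 7 give the upper bounds. For the lower bounds, fix $\gamma>0$. The risk is nonincreasing in $n$, so for $n\le n_\gamma$ both worst-case risks exceed a positive constant that does not depend on $m$. Take $\varepsilon$ below this constant and below $c_\gamma$. Theorem 10 then gives

$$n_{\rm all}^{1/(4k-2)+\gamma}\ge c_\gamma m/\varepsilon,\qquad n_{\rm sep}^{1/(2k-1)+\gamma}\ge c_\gamma m/\varepsilon.$$

Let $\varepsilon\to0$ and then $\gamma\to0$. ■

**Proof [Proof of Proposition 12]** *Part 1.* Let $\iota=(1,0,\dots,0)^\top$ and $\mathbf 1=(1,\dots,1)^\top$, and put

$$\zeta(z):=\frac{\langle D_ea(z),\iota\rangle}{\langle D_ea(z),\mathbf 1\rangle}\in(0,1).$$

Divide the $w$-axis into $N$ equal intervals, and let $\varsigma(w)$ be an independent uniform sign on each. For a small constant $t\in(0,1/2]$, modify the base model by setting

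$$\pi(1\mid z,w)=\tfrac12\big(1-t\,\varsigma(w)\zeta(z)\big),\qquad\nu_1(w)=D_\mu b(w)+t\,\varsigma(w)\mathbf 1+t^2\iota.$$

Every choice of signs gives a valid model satisfying Assumption 2, with a rule taking values in $[1/4,3/4]$. Averaging over the signs gives $\mathbb E_\varsigma\,\pi(1\mid z,w)=1/2$ and

$$\mathbb E_\varsigma[\pi(1\mid z,w)\,\nu_1(w)]=\tfrac12D_\mu b(w)+\tfrac12t^2\big(\iota-\zeta(z)\mathbf 1\big).$$

The last vector is orthogonal to $D_ea(z)$. By (1) and (2), the averaged law of one observation is therefore that of the base model with $\pi\equiv1/2$. If the $W_i$ fall in distinct intervals, their signs are independent. So the mixture law of the sample is within total variation distance $Cn^2/N$ of the base law.

On the other hand, $\langle a(z),\iota-\zeta(z)\mathbf 1\rangle>0$ for all $z$, because the first diagonal entry of $D_e$ is smaller than the others. By (3), the average of $\psi$ exceeds its base value by a positive constant that does not depend on $N$. Argue as in Step 6 of Lemma 9, truncating to $[0,1]$, and let $N\to\infty$.

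*Part 2.* In the base model, set $\pi(1\mid z,w,u)=c/(b_u(z)b_u(w))$, with $c$ small enough that this is at most one. The density of $(U,Z,W)$ on the event $H=1$ is then the constant $c/k$. Add $t(3,-2,0,\dots,0)$ to $(\mu_u(\cdot,1))_u$, for a small $t>0$. The sum $\sum_ue_u\mu_u$ is unchanged, and so is the observed law. The target increases by $ct/k$. ■

**Proof [Proof of Proposition 13]** Use the rule from Part 1 of Theorem 10 with $m=2$, for an even $K=1/\ell$ to be chosen. Level 1 consists of $K/2$ diagonal squares. Give all of them the same parameter $\theta=\theta_0\ell^d$.

The disjoint bumps (11) now have height of order $\ell^{r+d}$ and width of order $\ell$. So $\alpha_1$ has bounded Hölder norm of order $r+d$.

By (12), on each square $\mu_u(w,1)$ is the same smooth function of $(w_0,w)$, with bounded gradient. For $w,w'$ belonging to different squares, the corners satisfy $|w_0-w_0'|\le2|w-w'|$. Hence $\mu_u(\cdot,1)$ is Lipschitz on the union of the $w$-sides. Extend it to a Lipschitz function on $[0,1]$ with values in $[1/4,3/4]$. Level 1 never occurs at the added points, so neither the observed law nor $\psi$ changes.

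By (14), this model and the base model differ in $\psi$ by at least $c\ell^{1+d}$. Level 1 has probability at most $C\ell$. By (13), the $\chi^2$ divergence for one observation is thus at most $C\ell^{4r+1+2d}$.

Take $\ell$ to be of order $n^{-1/(4r+1+2d)}$, with a small constant. The two sample laws are then within total variation distance $1/2$. Le Cam's two-point inequality gives the claim, since $4r+1=4k-3$. ■
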